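# Seedless de-anonymization of scale-free networks from adversarial subgraphs that overlap on the hubs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study social network de-anonymization without a probabilistic model of how the observed networks are sampled. The groundtruth is a Chung–Lu graph on $n$ users, with power-law exponent $2<\beta<3$, bounded average degree and polynomially large maximum weight. An adversary who sees this graph decides which friendships appear in each of two networks, and may spread each user over a bounded number of accounts. The adversary cannot invent friendships, and must leave every account of a *hub* at least a fraction $\eta$ of its owner's expected degree. Hubs are the users whose expected degree exceeds a specified threshold, which is at most $n^\epsilon$.

For any fixed $\eta,\epsilon>0$ we give a deterministic polynomial-time algorithm that uses no seeds. With high probability over the groundtruth, it makes no wrong match against any such adversary. It identifies at least $n^{1-\epsilon}$ users if the networks share more than a fraction $\eta$ of the friendships between hubs. With one account per user, it identifies $\Omega(n)$ users if everyone keeps in both networks a fixed fraction, rounded down, of her $k$ most popular friends, for every $k$. The model parameters are assumed known, and the exponent of the running time depends on them.

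## I. Introduction

People leave traces of their relationships in many systems, often under several identities. Narayanan and Shmatikov [1] showed that these traces alone can reveal which identities belong to the same person. To judge this threat, we need to know which features of a network make it possible, and whether users can escape it by choosing what to reveal.

Most of the theory follows the model of [2], in which two networks are obtained by sampling the edges of a groundtruth graph independently. Percolation graph matching (PGM) [3] starts from known correct pairs, called seeds, and repeatedly matches any pair with enough matched neighbors. Heterogeneous degrees help such algorithms [4]–[6]. For scale-free Chung–Lu graphs, Chiasserini, Garetto and Leonardi [5] sliced the graph by degree and showed that $n^\epsilon$ chosen seeds, or $n^{1/2+\epsilon}$ random ones, suffice. Yu, Xu and Lin [7] reduced the number of random seeds to order $(\log n)^{4-\beta}$.

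Users, however, do not toss coins. They keep circles of friends apart, open several accounts, and sometimes try to mislead an observer. The authors of [5] describe such behavior, but consider general correlations between the two networks mathematically intractable.

Later seedless algorithms also rely on a specific random model. This is true of those for Erdős–Rényi graphs [8]–[10], for inhomogeneous graphs with large minimum degree and correlation close to one [11], and for dense geometric graphs [12]. Vassaux [13] allows general correlations, but his estimator searches over all permutations. Ameen and Hajek [14] obtain information-theoretic results for corrupted nodes. Li [15] gives a polynomial-time algorithm for correlated Gaussian matrices in which an adversary alters a principal minor of order $n/\mathrm{polylog}(n)$, a vanishing fraction of the data.

**Contribution.** We keep the groundtruth of [5] and remove both the seeds and the sampling model. The two networks are chosen by an adversary who knows the groundtruth and the algorithm. Subject to the conditions in the abstract, the adversary may delete most edges, trim degrees, and split users among accounts. A single high-probability event guarantees success against all such choices at once. We know of no earlier polynomial-time seedless guarantee of this kind. Independent sampling is a special case, even with unknown edge-dependent probabilities bounded away from zero.

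The main new idea is a way to manufacture seeds. A scale-free graph contains a slice whose degree $D$ and size $N$ satisfy $D^\ell\asymp N$ for an integer $\ell$. In this slice, the vertices reached in $\ell-1$ steps from a few roots span a graph of bounded degree, after trimming. Paths of logarithmic length in such a graph can be listed in polynomial time. We prove that, whenever the two networks overlap in a constant fraction of the slice, some such path is common to both. Its vertices are the seeds.

Several other ingredients are borrowed. Mossel and Xu [16] used multi-hop witnesses with $O(\log N)$ seeds at these densities, which gives a quasi-polynomial seedless algorithm. Tuning a slice for multi-hop witnesses comes from [7]. Trying all images of a constant number of vertices appears in [10], and [12] sums signed counts of paths attached to such vertices. The final top-down cascade follows [4], [5].

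## II. Model and matching algorithm

### A. Basic assumptions

Let $V$ be a set of $n$ users with positive weights $w_v$. Write
$$V_x=\{v:w_v\ge x\},\qquad W(X)=\sum_{v\in X}w_v,\qquad W=W(V).$$
In the groundtruth $G_T$, distinct users $u,v$ are friends with probability $w_uw_v/W$, independently of all other pairs [17]. A user is more *popular* than another if her weight is larger, with ties broken arbitrarily.

Fix $2<\beta<3$, $\gamma>0$ and $K\ge1$. We assume that $\max_v w_v^2\le W$ and that
$$|V_x|\le Knx^{1-\beta}\quad(x>0),\qquad |V_x\setminus V_{2x}|\ge \frac{nx^{1-\beta}}{K}\quad(K\le x\le n^\gamma).\tag{1}$$
The weights $w_i\propto(n/(i+i_0))^{1/(\beta-1)}$ of [5], [7] satisfy (1) when their maximum is polynomially large. Integrating (1) gives, for a constant $C$,
$$\frac n{K^2}\le W\le Cn,\qquad W(V_x)\le Cnx^{2-\beta},\qquad \sum_v w_v^2\le Cn^{(5-\beta)/2}.\tag{2}$$
Also, $W(V_x)\ge nx^{2-\beta}/K$ for $K\le x\le n^\gamma$.

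Fix an integer $m\ge1$ and a constant $\eta\in(0,1)$.

**Definition 1.** An *observation* of a graph $G$ is a graph whose vertices, called *accounts*, each have an owner in $G$. Every user owns at most $m$ accounts, and the owners of adjacent accounts are adjacent in $G$.

For $m=1$, an observation is an arbitrary relabeled subgraph. The algorithm receives two observations $G_1,G_2$ of $G_T$ and the model parameters. It is not told the owner or the weight of any account. Taking $G_1=G_2$ models the search for duplicate identities within one system.

In Section IV we specify a threshold $h$ that depends only on $n$ and the fixed parameters. The users in $V_h$ are the *hubs*.

**Definition 2.** An observation of $G_T$ is *faithful* if every account of every hub $v$ has degree at least $\eta w_v$.

Faithfulness does not restrict which friends are kept. A user, including a hub, may also own no account at all.

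### B. Problem definition

A *pair* $[a,b]$ consists of an account $a$ of $G_1$ and an account $b$ of $G_2$. It is *good* if the two owners coincide, and *bad* otherwise. The pairs $[a,b]$ and $[a',b']$ are *neighbors* if $aa'$ and $bb'$ are both edges. They *conflict* if $a=a'$ or $b=b'$.

A pair has $r$ *marks* from a set $\mathcal Q$ of pairs if $\mathcal Q$ contains $r$ pairwise non-conflicting neighbors of it. This can be tested by bipartite matching.

To measure overlap, choose a set $Z$ of users and, for each $v\in Z$, a good pair $[v_1,v_2]$ that she owns. We call this a *selection*. Its *common graph* $I$ has vertex set $Z$, and joins two users when their selected pairs are neighbors. A user of $Z$ is *linked* if the algorithm outputs her selected pair. For $m=1$, the graph $I$ is simply the intersection of the two networks on $Z$.

The goal is to link many users while outputting no bad pair. The algorithm does not know the selection, and our guarantees hold for all selections simultaneously.

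### C. Overview of the CSM algorithm

Our algorithm, *critical slice matching* (CSM), first extracts the accounts whose degree is of order $h$. In this slice it lists polynomially many candidate seed sets, each of logarithmic size. It expands every candidate using $\ell$-hop witnesses and then cleans the result.

Most candidates are wrong. We show that no candidate, right or wrong, leaves a bad pair after cleaning. The algorithm can therefore take the union of all results without deciding which candidates were right. This union is the seed set for a percolation process on the whole network.

## III. Notation and preliminary results

Logarithms are natural, and w.h.p. means with probability tending to one. We use the standard Chernoff bounds, including
$$\mathbb P(X\ge t)\le(e\mu/t)^t\tag{3}$$
for a sum $X$ of independent indicators with mean at most $\mu$. We also use the fact that a graph with $e>0$ edges and $v$ vertices has a subgraph of minimum degree at least $e/v$.

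The only further tool is the following case of [18, Theorem 5.2]. There is an absolute constant $C_0\ge1$ with this property. If $\mathbf A$ is the adjacency matrix of a graph on $N$ vertices whose edges are independent, each with probability at most $D/N$, and $D\ge\log N$, then $\|\mathbf A-\mathbb E\mathbf A\|\le C_0\sqrt D$ with probability at least $1-1/N$.

This section treats a single slice. Fix an integer $\ell\ge5$ and $\alpha\in(0,1)$, and put
$$\rho=\frac{\alpha^2}{4C_0^2},\qquad \delta=\frac{\rho^\ell}{2e^2m4^\ell},\qquad \xi=\frac{\rho^\ell\delta}{4},\qquad \tau=\frac{\alpha\xi}{2}.\tag{4}$$
Let $H$ be a random graph on at most $N$ vertices, with independent edges of probability at most $p$. Put $D=Np$, and assume that $N\to\infty$ with
$$D^\ell=\delta N.\tag{5}$$
Set
$$L=\lceil10m\xi^{-1}\log N\rceil,\qquad q=\lceil\xi L/(2m)\rceil\ge5\log N.$$

For a graph $G$, let $R_G(X)$ be the set of endpoints of walks of length $\ell-1$ starting in $X$. Let $e(X,Y)$ count the ordered pairs in $X\times Y$ that are adjacent in $H$.

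**Lemma 1.** *W.h.p. $H$ has the following properties.*

*(P1) Degrees are at most $2D$, and two distinct vertices have at most three common neighbors.*

*(P2) Every set of $z\le\log^2N$ vertices spans at most $2z$ edges.*

*(P3) For all $X,Y$, we have $e(X,Y)\le p|X||Y|+C_0\sqrt{D|X||Y|}$.*

*(P4) If $\zeta>0$ and every vertex of $X$ has at least $\zeta D$ neighbors in $Y$, then*
$$|Y|\ge\min\left\{\frac{\zeta N}{2},\ \frac{\zeta^2D|X|}{4C_0^2}\right\}.$$

*Proof.* The degree bound follows from Chernoff's inequality. By (5), $Np^2=O(N^{-3/5})$. The probability that two vertices have four common neighbors is thus at most $N^2(Np^2)^4=o(1)$. The probability that (P2) fails is at most
$$\sum_{1\le z\le\log^2N}N^z(ezp/4)^{2z}\le\sum_{1\le z\le\log^2N}(Np^2z^2)^z=o(1).$$

Property (P3) follows from the spectral bound, after padding $H$ with isolated vertices. For (P4), suppose that $|Y|<\zeta N/2$. Then $p|X||Y|\le\zeta D|X|/2$, so (P3) gives $\zeta D|X|/2\le C_0\sqrt{D|X||Y|}$. Rearranging proves the claim. ∎

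Given vertex sets $A_1,\dots,A_L,B_1,\dots,B_L$, call an ordered pair $(u,v)$ of distinct vertices *suspect* if, for some $q$ indices $j$, there are distinct neighbors $x_j\in A_j$ of $u$ and distinct neighbors $y_j\in B_j$ of $v$. The next lemma holds for all choices of these sets, so they may later depend on the graph.

**Lemma 2.** *W.h.p., for every choice of sets $A_j,B_j$ of size at most $d=(2D)^{\ell-1}$, some set of $O(D^{\ell-1}\log N)$ vertices meets every suspect pair.*

*Proof.* Fix the sets and let $U$ be their union. For distinct $u,v\notin U$, the $2q$ edges in the definition are distinct. Since $dp=2^{\ell-1}\delta$, the pair is suspect with probability at most
$$\binom Lq(dp)^{2q}\le\left(\frac{2em\,4^{\ell-1}\delta^2}{\xi}\right)^q=e^{-q}\le N^{-5}.$$
For vertex-disjoint pairs outside $U$, these events are independent.

Put $M=\lceil2Ld\rceil$. There are at most $(N+1)^M$ choices of the sets. The probability that some choice has $M$ disjoint suspect pairs outside $U$ is therefore at most
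$$(N+1)^MN^{2M}N^{-5M}=o(1).$$
Otherwise, take $U$ together with the vertices of a maximal disjoint family of suspect pairs outside $U$. This set has at most $3M$ vertices and meets every suspect pair. ∎

The following algorithm takes two observations $H_1,H_2$ of $H$. The constant $g=g(\ell,m,\alpha)$ is fixed in Lemma 3.

> **Algorithm 1: matching a critical slice**
>
> 1. For $i=1,2$, build a list $\mathcal L_i$. For every two $g$-tuples of accounts of $H_i$, let $X_i$ and $Y_i$ be their respective images under $R_{H_i}$. Let $X_i^*$ consist of the accounts of $X_i$ with at most $g^2$ neighbors in $Y_i$, and define $Y_i^*$ symmetrically. For every walk $a_1a_1'a_2a_2'\cdots a_L$ with $a_j\in X_i^*$ and $a_j'\in Y_i^*$, add $(a_1,\dots,a_L)$ to $\mathcal L_i$.
> 2. For every *candidate* $(\mathbf a,\mathbf b)\in\mathcal L_1\times\mathcal L_2$, form a set $\mathcal Q_0$. It contains $[a,b]$ if, for some set of at least $\xi L$ indices $j$, there are distinct neighbors $x_j\in R_{H_1}(a_j)$ of $a$ and distinct neighbors $y_j\in R_{H_2}(b_j)$ of $b$.
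> 3. For $t=0,\dots,\ell-1$, let $\mathcal Q_{t+1}$ be the set of pairs with at least $\tau D$ marks from $\mathcal Q_t$.
> 4. Let $\mathcal M$ be the union of the sets $\mathcal Q_\ell$ over all candidates. Repeatedly add any pair with $3m+1$ marks from $\mathcal M$. Return $\mathcal M$.

Step 1 examines at most $(mN)^{2g+1}g^{4L}$ walks in each graph. The test in Step 2 can be done by trying all $2^L$ index sets and solving two bipartite matching problems for each. Since $L=O(\log N)$, the running time is polynomial.

For the rest of this section, assume that $H$ satisfies Lemmas 1 and 2 and that $N$ is large. The observations and the selection are arbitrary.

Let $J$ be a nonempty subgraph of the common graph with minimum degree at least $\alpha D$. Applying (P4) with $X=Y=V(J)$ gives the first inequality below, and applying it $\ell-1$ times gives the second:
$$|V(J)|\ge\frac{\alpha N}{2},\qquad |R_J(X)|\ge(\rho D)^{\ell-1}|X|\quad\text{if }X\subseteq V(J),\ |X|\le L.\tag{6}$$

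**Lemma 3.** *If $g$ is a sufficiently large constant, then every such $J$ contains $L$ distinct users whose selected pairs form a candidate.*

*Proof.* In this proof, $c$ and $C$ denote positive constants that do not depend on $g$. Recall that $N\asymp D^\ell$.

Choose two groups of $g$ roots, all uniformly and independently from $V(J)$. Let $X$ and $Y$ be their images under $R_J$. Each has size at most $g(2D)^{\ell-1}$. Reachability is symmetric, so by (6) and (P1) a single root reaches a given $x\in V(J)$ with probability between $c/D$ and $C/D$. Hence
$$cg/D\le\mathbb P(x\in X)=\mathbb P(x\in Y)\le Cg/D.\tag{7}$$

Form a bipartite graph on disjoint copies of $X$ and $Y$, with adjacency inherited from $J$. The sets $X$ and $Y$ are independent, so the expected number of edges is at least
$$\alpha D\,|V(J)|\,(cg/D)^2\ge cg^2D^{\ell-1}.$$

We next bound the effect of trimming. Let $X_i,Y_i$ be the sets that Step 1 builds from the selected accounts of the roots. They contain the selected accounts of $X$ and $Y$, respectively. Let $T$ be the set of users of $J$ whose selected account has more than $g^2$ neighbors in $Y_i$, for some $i\in\{1,2\}$. Degrees in $H_i$ are at most $2mD$, so
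$$|T|\le\frac{2g(2mD)^\ell}{g^2}\le\frac{CD^\ell}{g}.$$
It follows that $|T||Y|\le CD^{2\ell-1}$, and (P3) gives $e(T,Y)\le CD^\ell$.

Both $T$ and $Y$ depend only on the second group of roots. By (7), deleting $T$ from the side $X$ therefore removes at most $CgD^{\ell-1}$ edges in expectation. The same holds for the symmetric deletion from $Y$. For some choice of roots, the trimmed graph thus has at least $(cg^2-Cg)D^{\ell-1}$ edges on at most $CgD^{\ell-1}$ vertices. If $g$ is large, it contains a subgraph $\Gamma$ of minimum degree at least $20$.

We claim that $\Gamma$ has a path on $2L$ vertices, by the depth-first search argument of [19]. During the search the stack is a path, and no finished vertex has an unvisited neighbor. Suppose that the claim fails, and stop when $f=\min\{2L,|V(\Gamma)|\}$ vertices are finished. The finished vertices and the stack together have at most $2f$ vertices and span at least $10f$ edges. But each edge of $H$ gives at most two edges of $\Gamma$, so (P2) allows at most $8f$ edges. This proves the claim.

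The path has $L$ distinct users on the side $X$. In each $H_i$, its selected accounts form a walk alternating between $X_i^*$ and $Y_i^*$. Both tuples are therefore listed. ∎

**Lemma 4.** *For every candidate, $\mathcal Q_\ell$ contains only good pairs.*

*Proof.* Say that a set $F$ of users *covers* $\mathcal Q$ if every bad pair in $\mathcal Q$ has an owner in $F$. Let $A_j$ and $B_j$ be the images under $R_H$ of the owners of $a_j$ and $b_j$. Let $F_0$ be the set provided by Lemma 2.

Consider a bad pair in $\mathcal Q_0$, together with its witnesses $x_j,y_j$. Each index shares the owner of $x_j$ or the owner of $y_j$ with at most $2(m-1)$ other indices. We can therefore choose $q$ indices greedily so that the $x_j$ have distinct owners and the $y_j$ have distinct owners. The owners of the bad pair are then suspect. Hence $F_0$ covers $\mathcal Q_0$.

Let $F_{t+1}$ be the set of users with at least $\tau D/(3m)$ neighbors in $F_t$. Suppose that $F_t$ covers $\mathcal Q_t$, and take a bad pair in $\mathcal Q_{t+1}$. By (P1), at most $3m$ of its marks come from good pairs. Each remaining mark has an owner in $F_t$, and at least half of them have it on the same side. One of the two owners of our pair consequently has at least
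$$\frac{\tau D-3m}{2m}\ge\frac{\tau D}{3m}$$
neighbors in $F_t$. Thus $F_{t+1}$ covers $\mathcal Q_{t+1}$.

As long as $|F_t|=o(N)$, property (P4) gives $|F_{t+1}|=O(|F_t|/D)$. Since $|F_0|=O(D^{\ell-1}\log N)$, we obtain $|F_\ell|=O(D^{-1}\log N)<1$. So $F_\ell$ is empty. ∎

**Theorem 1.** *Assume (4) and (5). W.h.p., for all observations $H_1,H_2$ of $H$ and all selections, Algorithm 1 outputs only good pairs. It links every user in every subgraph of the common graph of minimum degree at least $2\alpha D$.*

*Proof.* Lemma 4 and (P1) show that no bad pair enters $\mathcal M$.

We first show that every nonempty $J$ of minimum degree at least $\alpha D$ contains a linked user. Let $u_1,\dots,u_L$ be the users given by Lemma 3, and consider their candidate. By (6) and Hall's theorem, there are disjoint sets $A_j\subseteq R_J(u_j)$ of size $\lfloor(\rho D)^{\ell-1}\rfloor$. By (P4), each $A_j$ has at least $\rho^\ell D^\ell/2=2\xi N$ neighbors in $J$.

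Let $U$ be the set of users with a $J$-neighbor in at least $\xi L$ of the sets $A_j$. Counting incidences gives
$$2\xi LN\le L|U|+\xi LN,$$
so $|U|\ge\xi N$. The sets $A_j$ are disjoint, and hence the selected pairs of $U$ belong to $\mathcal Q_0$.

The bipartite graph that $J$ defines on copies of $U$ and $V(J)$ has at least $\alpha\xi DN$ edges and at most $2N$ vertices. It has a subgraph of minimum degree at least $\tau D$. The selected pairs of one side of this subgraph lie in $\mathcal Q_0$, those of the other side lie in $\mathcal Q_1$, and so on alternately. In particular, $\mathcal Q_\ell$ contains the selected pair of a user of $J$.

Now take a subgraph of minimum degree at least $2\alpha D$. When the algorithm ends, each of its unlinked users has at most $3m$ linked neighbors. If there were any unlinked users, they would induce a graph of minimum degree at least $2\alpha D-3m\ge\alpha D$. We have just shown that such a graph contains a linked user, which is a contradiction. ∎

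## IV. CSM algorithm and analysis

We return to the scale-free graph. We first locate a slice satisfying (5), then identify the hubs, and finally follow the percolation down to users of bounded weight.

### A. Choice of the slice

Fix $\epsilon>0$ and put $\lambda=(\beta-2)/5$. By (1) and (2), there is a constant $\Lambda\ge2$ such that
$$W(V_{\Lambda x})\le\frac{\eta}{16}W(V_x)\qquad(K\le x\le n^\gamma).\tag{8}$$
For a threshold $h\in[K,n^\gamma]$, define
$$S=V_h\setminus V_{\Lambda h},\qquad S^+=\left\{v:\frac{\eta h}{2m}\le w_v\le\frac{2m\Lambda h}{\eta}\right\},$$
$$N=Kn\left(\frac{\eta h}{2m}\right)^{1-\beta},\qquad p=\frac1n\left(\frac{2m\Lambda Kh}{\eta}\right)^2,\qquad D=Np.$$
The graph $H=G_T[S^+]$ has at most $N$ vertices, and its edge probabilities are at most $p$.

For a hub $v$, put $\mu_v=w_vW(V_h)/W=\Omega(w_vh^{2-\beta})$. There is a constant $c_0\in(0,1]$, independent of $h$, such that $\mu_v\ge c_0D$ and $|V_h|\ge c_0N$. Set $\alpha=\eta c_0^2/16$. Then
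$$2\alpha D\le\frac{\eta\mu_v}{8},\qquad 2\alpha DN\le\frac\eta8\sum_{v\in V_h}\mu_v.\tag{9}$$

Choose $\ell\ge5$ so large that
$$\sigma:=\frac1{(3-\beta)\ell+\beta-1}<\min\{\gamma,\lambda,\epsilon/2\},$$
and let $\delta$ be given by (4). Finally, *define $h$ by the equation $D^\ell=\delta N$*. Its solution is $h=\kappa n^\sigma$ for a constant $\kappa>0$. The choice is not circular, because $\alpha$ does not depend on $h$. For large $n$ we have $K\le h\le\min\{n^\gamma,n^\epsilon\}$.

> **Algorithm 2: CSM**
>
> 1. Let $H_i$ be the subgraph of $G_i$ induced by the accounts whose degree lies in $[\eta h,2m\Lambda h]$.
> 2. Run Algorithm 1 on $H_1,H_2$ to obtain $\mathcal M$.
> 3. In the full graphs, repeatedly add any pair $[a,b]$ with at least $r(a,b)$ marks from $\mathcal M$. Here $\Delta=\max\{\deg a,\deg b\}$ and
> $$r(a,b)=\begin{cases}3m+1,&\Delta\le n^\lambda,\\ (1+\Delta n^{1-\beta/2})\log^2n,&\Delta>n^\lambda.\end{cases}$$
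> 4. Return $\mathcal M$.

### B. Identification of the hubs

Let $E_h$ be the number of friendships between hubs in $G_T$.

**Theorem 2.** *In the model of Section II, fix $\beta,\gamma,K,m,\eta,\epsilon$ and choose $h$ as above. CSM is deterministic, uses no seeds, and runs in polynomial time. W.h.p. the following hold simultaneously for all faithful observations $G_1,G_2$ and all selections.*

*(i) No bad pair is output.*

*(ii) At most $\eta E_h$ edges of $I$ between hubs have an unlinked endpoint. If $I$ has more than $\eta E_h$ edges between hubs, then a constant fraction of the hubs, and at least $n^{1-\epsilon}$ of them, are linked.*

*(iii) If every hub in $Z$ is adjacent in $I$ to at least a fraction $\eta$ of her hub friends, then every hub in $Z$ is linked.*

*(iv) Every non-hub in $Z$ with at least $3m+1$ linked neighbors in $I$ is linked.*

*Proof.* The running time follows from Section III. By Chernoff's inequality and (8), w.h.p. the following hold:

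- Every user $v$ has at most $2\max\{w_v,\log^2n\}$ friends.
- Every hub $v$ has at least $w_v/2$ friends, at least $\mu_v/2$ hub friends, and at most $\eta\mu_v/8$ friends in $V_{\Lambda h}$.

By (2), the expected number of common friends of distinct users $u,v$ is at most $\mu_{uv}=Cw_uw_vn^{(1-\beta)/2}$. Hence w.h.p. two further properties hold:

- Distinct users $u,v$ have at most $e^2\mu_{uv}+3\log n$ common friends.
- Distinct users of weight at most $n^\lambda/\eta$ have at most three common friends.

The first follows from (3) and a union bound. The second fails with probability $O(n^{2+8\lambda+2(1-\beta)})=O(n^{-2(\beta-2)/5})$.

Assume these four properties, and the conclusion of Theorem 1 for $H=G_T[S^+]$. All of them concern $G_T$ alone, and the rest of the proof is deterministic.

Every account of a user in $S$ has degree in $[\eta h,2m\Lambda h]$. Conversely, consider an account with degree in this range. Its owner has weight at least $\eta h/(2m)$ by the degree bound, and at most $2m\Lambda h/\eta$ by faithfulness. Thus $H_1,H_2$ are observations of $H$ that contain all accounts of users in $S$. Theorem 1 applies to the selection restricted to $Z\cap S$.

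(i) Step 2 produces only good pairs. Suppose that $[a,b]$ is the first bad pair added in Step 3. Its number of marks is at most $m$ times the number of common friends of its owners.

If $\Delta\le n^\lambda$, faithfulness shows that both owners have weight at most $n^\lambda/\eta$. The pair then has at most $3m$ marks. If $\Delta>n^\lambda$, both weights are at most $\Delta/\eta$, and both are $O(\sqrt n)$. The pair then has $O(\Delta n^{1-\beta/2}+\log n)$ marks. In both cases it has fewer than $r(a,b)$, a contradiction.

(ii) We have $E_h\ge\frac14\sum_{v\in V_h}\mu_v$. The number of friendships between hubs that touch $V_{\Lambda h}$ is at most $\frac\eta8\sum_v\mu_v\le\eta E_h/2$.

In $I[Z\cap S]$, repeatedly delete vertices of degree less than $2\alpha D$. By (9), this removes at most $2\alpha DN\le\eta E_h/2$ edges. All remaining users are linked by Theorem 1, which proves the first assertion.

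If $I$ has more than $\eta E_h$ edges between hubs, some users remain. By (6), there are at least $\alpha N/2$ of them. The second assertion follows because $N\ge|V_h|$, $N\asymp n^{1-\sigma(\beta-1)}$ and $\sigma(\beta-1)<\epsilon$.

(iii) Every hub $v\in Z$ has at least
$$\eta\mu_v/2-\eta\mu_v/8\ge\eta\mu_v/4$$
neighbors in $I$ that belong to $S$. By (9) and Theorem 1, all of $Z\cap S$ is linked. The selected pair of any hub $v\in Z$ therefore has $\Omega(w_vh^{2-\beta})$ marks.

Its threshold is $O((1+w_vn^{1-\beta/2})\log^2n)$. This is of smaller order, since $w_vh^{2-\beta}\ge h^{3-\beta}$ and $h\le n^{1/5}$. So $v$ is linked.

(iv) An account of a non-hub has degree at most $2mh\le n^\lambda$. The threshold for her selected pair is therefore $3m+1$. ∎

Part (ii) needs only one global measure of overlap. Part (iii) allows $I$ to be disconnected, as happens when the adversary divides the users into separate communities.

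### C. Percolation to users of bounded weight

For $j\ge1$, put $x_j=2^{-j}h$ and $S_j=V_{x_j}\setminus V_{2x_j}$. The *seniors* of $v\in S_j$ are her friends in $V_{2x_j}$. When $x_j\ge K$, their expected number is
$$\nu_v=w_vW(V_{2x_j})/W\ge cx_j^{3-\beta}$$
for a constant $c>0$.

Call a set $B\subseteq V_{2x_j}$ *small* if $W(B)\le\frac{\eta}{32}W(V_{2x_j})$. Say that $v\in S_j$ *fails for $B$* if she has fewer than $\nu_v/2$ seniors, or more than $\eta\nu_v/4$ friends in $B$.

**Lemma 5.** *Fix $\theta>0$ and a sufficiently large constant $x_*$. W.h.p., for every $j$ with $x_j\ge x_*$ and every small $B\subseteq V_{2x_j}$, at most $\theta|S_j|/2$ users of $S_j$ fail for $B$.*

*Proof.* For fixed $j$ and $B$, the users of $S_j$ fail independently. By Chernoff's inequality and (3), each fails with probability at most
$$e^{-\nu_v/8}+e^{-\eta\nu_v/4}\le\pi_j:=2\exp(-c\eta x_j^{3-\beta}/8).$$
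By (1), $|V_{x_j}|\le K^2|S_j|$. A union bound over $B$ and the set of failing users gives probability at most
$$2^{K^2|S_j|}\,\pi_j^{\theta|S_j|/2}\le e^{-|S_j|},$$
provided that $x_*$ is large. There are $O(\log n)$ slices, each of polynomial size, so these bounds sum to $o(1)$. ∎

Call a user in $Z\cap S_j$ *irregular* if less than a fraction $\eta$ of her seniors are her neighbors in $I$. The adversary may choose who is irregular.

**Theorem 3.** *Fix $0<\theta\le\eta/128$ and a sufficiently large constant $x_*$. W.h.p. the following holds for all faithful observations and all selections satisfying the hypothesis of Theorem 2(iii). Suppose that every slice with $x_j\ge x_*$ contains at most $\theta|S_j|$ irregular users. Then each of these slices contains at most $2\theta|S_j|$ unlinked users of $Z$. In particular, if $Z=V$, CSM links $\Omega(n)$ users without error.*

*Proof.* All hubs in $Z$ are linked. We use induction on $j$. Let $B$ be the set of unlinked users in $Z\cap V_{2x_j}$. Weights within a slice differ by a factor of at most two, so the induction hypothesis gives $W(B)\le4\theta W(V_{2x_j})$. Hence $B$ is small.

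Consider a user of $Z\cap S_j$ who is not irregular and does not fail for $B$. She has at least
$$\eta\nu_v/2-\eta\nu_v/4\ge3m+1$$
linked neighbors in $I$, provided that $x_*$ is large. She is linked by Theorem 2(iv). By the hypothesis and Lemma 5, at most $2\theta|S_j|$ users of $Z\cap S_j$ remain unlinked.

The last slice considered has $x_j<2x_*$, so by (1) it contains $\Omega(n)$ users. ∎

**Corollary 1.** *Fix $\eta_0\in(0,1)$, let $Z=V$, and run CSM with $\eta=\eta_0/4$. In each of the following cases, w.h.p. it makes no error, links every hub, and links $\Omega(n)$ users.*

*(a) We have $m=1$, and $G_1,G_2$ are arbitrary subgraphs of $G_T$ with the following property. Every user keeps in both of them at least $\lfloor\eta_0k\rfloor$ of her $k$ most popular friends, for every $k$ up to her degree.*

*(b) The accounts and the selection are fixed, and, given $G_T$, different friendships are treated independently. Each friendship gives an edge to any specified account of either endpoint with probability at least $\eta_0$, and belongs to $I$ with probability at least $\eta_0$.*

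*Proof.* Take $\theta=\eta/128$ and $x_*$ large. By Lemma 5 with $B=\emptyset$, all but $\theta|S_j|/2$ users of each slice have at least $\nu_v/2$ seniors.

In case (a), $\lfloor\eta_0k\rfloor\ge\eta_0k/2$ whenever $k\ge2/\eta_0$. The friends of a user above any given weight form an initial segment in order of popularity. Applied to all friends of a hub, the inequality gives faithfulness. Applied to her hub friends, it gives the hypothesis of Theorem 2(iii). Applied to seniors, it shows that no user with at least $\nu_v/2$ seniors is irregular.

In case (b), the two conditions on hubs hold w.h.p. by Chernoff's inequality. Given $G_T$, a user with at least $\nu_v/2$ seniors is irregular with probability at most $e^{-\eta_0\nu_v/16}\le\theta/4$. These events are independent within a slice. Hence w.h.p. every slice has at most $\theta|S_j|$ irregular users in total.

Theorems 2 and 3 now apply in both cases. ∎

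The model of [5], with sampling probability $s$, is case (b) with $m=1$ and any $\eta_0\le s^2$. Case (b) also allows user-dependent probabilities and positive or negative correlation between the two networks.

## V. Conclusions

In a scale-free Chung–Lu network, efficient de-anonymization needs neither seeds nor random sampling. If hubs keep a fixed fraction of their degree, any fixed overlap among their mutual friendships exposes $n^{1-\epsilon}$ users. If a fixed overlap persists for each user among her more popular friends, a linear number of users are exposed. In both cases it does not matter how the retained friendships were chosen.

The result has limits. The exponent of the running time is large, and we make no claim of practicality. Fabricated friendships and clustered groundtruths are not covered. Friendships between hubs are only $o(n)$ of all edges, and an adversary who is free to delete all of them escapes our identification guarantees. The Appendix shows that such an adversary can defeat every algorithm, even while remaining faithful.

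## Appendix: On the need for overlap between hubs

The overlap conditions of Theorem 2 cannot be replaced by the requirement that every hub keep a fixed fraction of *all* her friends in both networks.

**Proposition 1.** *For sufficiently small $\eta>0$, w.h.p. $G_T$ has a faithful spanning subgraph $F$ with the following property. If $G_1,G_2$ are independent uniform relabelings of $F$, then every algorithm that returns non-conflicting pairs finds $O(\log n)$ good pairs in expectation.*

*Proof.* There are $\Omega(n)$ users with weight in $[K,2K)$. Each has no non-hub friend with probability at least $e^{-4K}$, and any two of these events have covariance $O(1/n)$. By Chebyshev's inequality, w.h.p. $\Omega(n)$ of these users have no non-hub friend.

Condition on all edges between non-hubs, and fix a hub $v$. Independently, each of these users has $v$ as her only friend with probability at least $e^{-4K}Kw_v/W$. By Chernoff's inequality, w.h.p. every hub $v$ has at least $c_1w_v$ friends of degree one, where $c_1>0$ depends only on $K$ and $\beta$.

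For each hub with $2^j\le w_v<2^{j+1}$, keep exactly $\lfloor c_12^j\rfloor$ of these edges, and delete all other edges. The resulting graph $F$ is faithful for $\eta\le c_1/3$. It consists of isolated vertices and stars of $O(\log n)$ different sizes, so its automorphism group has $O(\log n)$ orbits.

Given $G_1$ and $G_2$, the true correspondence is uniform over their isomorphisms. A guess for an account in an orbit $O$ is therefore correct with probability at most $1/|O|$. Summing over accounts bounds the expected number of good pairs by the number of orbits. ∎
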